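\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dW}{\mathsf{d}_{W_2}}
\newcommand{\sh}{\mathsf{s}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Error Bounds for Recentred EM and Particle Gradient Descent,\\
and log-Sobolev and Talagrand Inequalities Modulo Translations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
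\maketitle

\begin{abstract}
The EM algorithm and particle gradient descent (PGD) can be arbitrarily slow on models whose
posteriors are perfectly conditioned, because their speed is limited by missing information. We prove
that, for jointly log-concave models, this obstruction comes entirely from the posterior's location.
Suppose that each parameter update may also translate the current posterior approximation. Then EM
contracts the log-likelihood gap by a factor $2\kappa/(2\kappa+1)$ per iteration from any starting
point, where $\kappa$ is the condition number of the posteriors alone. The matching version of PGD
reaches a gap of $\epsilon$ in $\tilde{\mathcal O}(\kappa d_x/\epsilon)$ steps with
$\tilde{\mathcal O}((d_x+d_\theta)/\epsilon)$ particles, for $d_x$ latent variables and $d_\theta$
parameters. Neither result requires strong concavity in the parameters. Both rest on new functional
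inequalities: modulo translations, the extended log-Sobolev and Talagrand inequalities of
\citet{Caprio2025} hold with the posteriors' concavity constant in place of the joint one, which may be
zero. We derive them from an exact formula for entropy differences under stochastic localization. The
formula also gives a log-Sobolev inequality with no curvature constant, and an upper bound on the
maximal marginal likelihood whose constant depends only on the variational approximation used.
\end{abstract}

\section{Introduction}

Fitting a latent variable model by maximum likelihood means optimizing an integral. Let
$p_\theta(x,y)$ be the model's joint density for latent variables $x\in\R^{d_x}$ and observed data $y$,
with parameters $\theta\in\R^{d_\theta}$, and set $\ell(\theta,x):=\log p_\theta(x,y)$. The marginal
likelihood and the posterior are
\[
Z_\theta:=\int e^{\ell(\theta,x)}\dd x,\qquad \pi_\theta(x):=\frac{e^{\ell(\theta,x)}}{Z_\theta}.
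\]
We seek a maximizer $\theta_*$ of the former. Writing $Z_*:=Z_{\theta_*}$, we judge an estimate $\theta$
by its \emph{likelihood gap} $\Delta(\theta):=\log Z_*-\log Z_\theta$. Because the integral is rarely
available, many methods work with the free energy
\begin{equation}\label{eq:F}
F(\theta,q):=\int[\log q(x)-\ell(\theta,x)]\,q(\mathrm dx)=\KL(q\|\pi_\theta)-\log Z_\theta,
\end{equation}
whose minimum over parameters $\theta$ and distributions $q$ is $F_*=-\log Z_*$. The
expectation-maximization (EM) algorithm \citep{Dempster1977} minimizes $F$ in each argument in turn
\citep{Neal1998}. Particle gradient descent \citep[PGD;][]{Kuntz2023} follows $F$'s gradient flow,
representing $q$ by a cloud of Langevin particles.

\citet{Caprio2025} founded a quantitative theory of these methods on two inequalities. They proved
that, if $\ell$ is $\lambda$-strongly concave in $(\theta,x)$ jointly, then
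\begin{equation}\label{eq:old}
\frac\lambda2\big[\norm{\theta-\theta_*}^2+\dW(q,\pi_{\theta_*})^2\big]\le F(\theta,q)-F_*\le
\frac{I(\theta,q)}{2\lambda},
\end{equation}
where $\dW$ is the Wasserstein-2 distance and
\[
I(\theta,q):=\Big\lVert\int\nabla_\theta\ell(\theta,x)\,q(\mathrm dx)\Big\rVert^2
+\int\Big\lVert\nabla_x\log\frac{q(x)}{\pi_\theta(x)}\Big\rVert^2q(\mathrm dx).
\]
The left inequality extends Talagrand's, and the right one is the extended log-Sobolev inequality
(xLSI). They lead to exponential convergence of the flow, to error bounds for PGD, and to linear
convergence of EM \citep{CaprioJohansen2024}, all at rates proportional to $\lambda$.

However, $\lambda$ can be tiny, or zero, when every posterior is easy to sample. If
\begin{equation}\label{eq:toy}
\ell(\theta,x)=-\tfrac12(x-\theta)^2-\tfrac\eta2x^2,
\end{equation}
with $\eta>0$ small, then the posteriors are Gaussians of nearly unit variance, yet $\lambda\le\eta$.
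The algorithms really are slow here: EM reads $\theta_{k+1}=\theta_k/(1+\eta)$. The factor $1/(1+\eta)$
is the \emph{fraction of missing information}, which has been known to govern EM since
\citet{Dempster1977}. For a more realistic case, take logistic regression with design matrix $A$ and
weights $x\sim\mathcal N(M\theta,\sigma^2\Id)$, as in \citet{Kuntz2023}. Its posteriors have condition
number at most $1+\sigma^2\norm A^2/4$. But $\log Z_\theta$ is Lipschitz in $\theta$, so the xLSI fails
for every $\lambda>0$ whenever $\Delta$ is unbounded.

We show that one modification removes this obstruction for all jointly log-concave models with
well-conditioned posteriors. When updating $\theta$, also optimize over a \emph{translation} of the
current approximation $q$. Translations preserve entropy, so this involves only $\ell$. For EM, it gives
the \emph{recentred} iteration
\begin{equation}\label{eq:EM}
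(\theta_{k+1},b_{k+1})\in\argmax_{\theta\in\R^{d_\theta},\,b\in\R^{d_x}}
\int\ell(\theta,x+b)\,\pi_{\theta_k}(\mathrm dx),
\end{equation}
an instance of parameter expansion \citep{Liu1998}. For PGD, it gives Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Recentred particle gradient descent.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} step size $h$, integers $K\ge1$ and $N\ge2$, and tolerance $\delta\ge0$. Set
$X_0^1=\dots=X_0^N=0$.
\FOR{$k=0,\dots,2K$}
\STATE Find $(\Theta_k,b_k)$ whose value in the following problem is within $\delta$ of the maximum, in
expectation, and set $\hat X^n_k:=X^n_k+b_k$ for all $n$:
\begin{equation}\label{eq:Mstep}
\max_{\theta,\,b}\ \frac1N\sum_{n=1}^N\ell(\theta,X_k^n+b).
\end{equation}
\STATE With fresh standard Gaussian vectors $\xi_k^1,\dots,\xi_k^N$, set
\[
X^n_{k+1}:=\hat X^n_k+h\nabla_x\ell(\Theta_k,\hat X^n_k)+\sqrt{2h}\,\xi^n_k,\qquad n=1,\dots,N.
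\]
\ENDFOR
\RETURN $\bar\Theta:=K^{-1}\sum_{k=K+1}^{2K}\Theta_k$ and the empirical distribution $Q^N$ of
$\hat X^1_{2K},\dots,\hat X^N_{2K}$.
\end{algorithmic}
\end{algorithm}

Suppose that $\ell$ is concave and that, \emph{as a function of $x$ only}, it is $\alpha$-strongly
concave with a $\beta$-Lipschitz gradient. With $\kappa:=\beta/\alpha$, we prove that
\begin{equation}\label{eq:EMintro}
\Delta(\theta_k)\le\Big(\frac{2\kappa}{2\kappa+1}\Big)^k\Delta(\theta_0)
\end{equation}
for recentred EM. For Algorithm~\ref{alg}, with $h\le1/(2\beta)$ and $K\ge1/(\alpha h)$, we prove that
\begin{equation}\label{eq:PGDintro}
\E[\Delta(\bar\Theta)]=\mathcal O\Big(d_xe^{-\alpha hK/5}+\beta hd_x
+\frac{d_x\log(e\kappa)+d_\theta\log(NR)}{N}+\kappa\delta\Big).
\end{equation}
The first two terms have the form of the standard error bound for the Langevin algorithm run on
\emph{one fixed posterior}. The number $R$, defined in \eqref{eq:R}, is a ratio of complete-data to
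observed-data information. It is the only trace of missing information in either bound, and it appears
inside a logarithm.

Behind both bounds is a version of \eqref{eq:old} that does not feature $\lambda$. Let $\sh(q,q')$ be
the Wasserstein-2 distance between $q$ and $q'$ after each is translated to have mean zero. We show that
\begin{equation}\label{eq:new}
\frac\alpha6\,\sh(q,\pi_{\theta_*})^2\le F(\theta,q)-F_*\le\frac4\alpha\,I(\theta,q).
\end{equation}
The left inequality holds for all $(\theta,q)$, and the right one holds once $\theta$ and the location of
$q$ have been optimized. Neither involves $\beta$ or the dimensions. The curvature missing from $\ell$ is
supplied by the entropy, which we show to be strictly convex, with an explicit modulus, in every
direction except translations.

\subsection{Related Literature}

Changing the location of the latent variables is a classical way to speed up EM and the Gibbs sampler.
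See \citet{Meng1997} on working parameters, \citet{Liu1998} on parameter expansion, and
\citet{Papaspiliopoulos2007} on non-centring. Likewise, Algorithm~\ref{alg} is the `marginal' variant of
PGD in \citet{Kuntz2023} applied to the expanded log-likelihood $\ell(\theta,x+b)$. Our contribution is
the guarantees. The classical theory compares local rates, and computes them for Gaussian models. We know
of no earlier global rate, for a general class of non-Gaussian models, that is free of the missing
information.

The bounds for PGD and its relatives in \citet{Caprio2025}, \citet{Akyildiz2025} and \citet{Lim2024}, and
those for EM in \citet{CaprioJohansen2024}, depend polynomially on a joint concavity or xLSI constant. The
work closest in aim to ours is that of \citet{Sharrock2026}, who move the particles along a vector field
that follows $\pi_\theta$ as $\theta$ changes. An exact field solves a Poisson equation in general, and
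makes $\theta$ follow the gradient flow of the marginal log-likelihood. For approximate fields, their
rates deteriorate with the approximation error. They also give particle and discretization bounds for
parameter-dependent translations. Our translations are found by the optimization step, and they need not
carry one posterior to another, even approximately.

Our proofs use the stochastic localization of \citet{Eldan2013}, in the filtering form described by
\citet{ElAlaoui2022}. Driving two localizations with one Brownian motion is the idea of the parallel
coupling of \citet{Klartag2025}. \citet{Lehec2013} used related processes to prove entropy inequalities,
and \citet{Eldan2020} bounded the deficit in the Shannon--Stam inequality by the difference of two
covariance processes; Lemma~\ref{lem:entropy} is in the same spirit. A recently announced log-Sobolev
inequality for subgaussian log-concave measures \citep{OpenAI2026} covers log-concave mixtures of
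centred, strongly log-concave measures, and so is akin to \eqref{eq:new}. We do not use it. We handle the
time discretization as in \citet{Durmus2019}. The Gaussian perturbation in the proof of
Lemma~\ref{lem:particles} is a device from information-theoretic generalization bounds \citep{Neu2021}.
Further connections are noted after the relevant theorems.

\subsection{Paper Structure}

Section~\ref{sec:ineq} proves \eqref{eq:new} and an inequality for models with no curvature at all.
Section~\ref{sec:alg} proves \eqref{eq:EMintro} and \eqref{eq:PGDintro}, and Section~\ref{sec:disc}
discusses what remains open. The longer proofs are in the appendices.

\section{Inequalities Modulo Translations}\label{sec:ineq}

We first establish the convexity property of the free energy (Section~\ref{sec:convex}). From it we deduce
the two halves of \eqref{eq:new} (Sections~\ref{sec:T2} and~\ref{sec:LSI}), and then a bound that needs
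only concavity (Section~\ref{sec:flat}).

\paragraph{Notation and Assumptions.}
We write $\nabla\ell=(\nabla_\theta\ell,\nabla_x\ell)$, $H(q):=-\int q\log q$ for the entropy,
$\norm\cdot_F$ for the Frobenius norm, and $\Var(D):=\E\norm{D-\E D}^2$ for a random vector $D$. For
distributions with finite second moments, the \emph{shape distance} in \eqref{eq:new} is the pseudometric
\[
\sh(q,q')^2=\inf\{\Var(X'-X):X\sim q,\ X'\sim q'\}.
\]
We call $q$ \emph{regular} if it has a finite second moment and a density with finite Fisher information
(that is, $\sqrt q\in H^1(\R^{d_x})$). Its entropy is then finite. The following is in force throughout.

\begin{assumption}[Joint log-concavity]\label{ass:concave}
The function $\ell$ is concave and continuously differentiable on $\R^{d_\theta}\times\R^{d_x}$, $e^\ell$
is integrable there, and $\norm{\nabla\ell(z)}\le Ce^{C\norm z}$ for some $C<\infty$.
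\end{assumption}

The constant $C$ enters none of our bounds. Concavity and integrability imply that $-\ell$ grows at least
linearly. Hence $\theta_*$ exists, and the maxima in (\ref{eq:EM},\,\ref{eq:Mstep}) are attained whenever
we use them. If $\theta_*$ is not unique, we fix any choice. By \citet{Prekopa1973}, $\Delta$ is convex.

\begin{assumption}[Strongly log-concave posteriors]\label{ass:alpha}
There is an $\alpha>0$ such that $x\mapsto\ell(\theta,x)+\alpha\norm x^2/2$ is concave for every $\theta$.
\end{assumption}

We use two classical properties of an $\alpha$-strongly log-concave distribution $p$, in any dimension
\citep{Brascamp1976,Otto2000}:
\begin{equation}\label{eq:classical}
\mathrm{Cov}(p)\preceq\alpha^{-1}\Id,\qquad \dW(q,p)^2\le2\alpha^{-1}\KL(q\|p)\quad\text{for all }q.
\end{equation}
Under both assumptions the posteriors have Gaussian tails, locally uniformly in $\theta$. They are
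therefore regular, and $\nabla\log Z_\theta=\int\nabla_\theta\ell(\theta,x)\pi_\theta(\mathrm dx)$ by
dominated convergence. The logistic model of the introduction satisfies both assumptions, provided that
ordinary logistic regression with design $AM$ has a unique maximum likelihood estimate.

\begin{definition}[Balanced pairs]
A pair $(\theta,q)$ is \emph{admissible} if $q$ is regular and $\nabla\ell(\theta,\cdot)\in L^2(q)$. It is
\emph{balanced} if, in addition, $\int\nabla\ell(\theta,x)\,q(\mathrm dx)=0$.
\end{definition}

Balance is the first-order condition for minimizing $F$ over $\theta$ and over the translates of $q$.

\subsection{Strict Convexity of the Free Energy}\label{sec:convex}

We begin by coupling a regular $q$ to all strongly log-concave distributions at once. Let $X\sim q$, let
$B$ be an independent Brownian motion, and observe $Y_t:=tX+B_t$. Write $\E_t$ for conditional expectation
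given the observations up to time $t$, with the usual augmentation of the filtration. The innovation
process
\[
W_t:=Y_t-\int_0^t\E_s[X]\dd s
\]
is a Brownian motion in this filtration. For a distribution $p$, let $m^p(t,u)$ and $A^p(t,u)$ be the mean
and covariance of the probability measure proportional to $e^{\ip ux-t\norm x^2/2}p(\mathrm dx)$. If $p$ is
$\alpha$-strongly log-concave, then \eqref{eq:classical} gives
\begin{equation}\label{eq:Abound}
0\preceq\nabla_um^p(t,u)=A^p(t,u)\preceq(\alpha+t)^{-1}\Id .
\end{equation}
So $Y^p_t=\int_0^tm^p(s,Y^p_s)\dd s+W_t$ has a unique solution, and $X^p:=\lim_{t\to\infty}Y^p_t/t$ has law
$p$. If $q$ is itself strongly log-concave, then $X^q=X$. Appendix~\ref{app:facts} reviews these facts.

For a square-integrable function $D$ of the observations, define the seminorm $[D]$ by
\[
[D]^2:=\int_0^\infty\E\norm{D-\E_tD}^2\dd t .
\]
It weights each martingale increment of $D$ by the time at which it is revealed, and it vanishes on
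constants.

\begin{lemma}[Entropy formula]\label{lem:entropy}
If $q$ and $p$ are regular and $p$ is strongly log-concave, then
\[
H(p)=H(q)-\E\ip{\nabla\log q(X)}{X^p-X}-\tfrac12[X^p-X]^2 .
\]
\end{lemma}

Increments revealed early receive little weight, so $[D]$ does not control $\Var(D)$ for general $D$. It
does so for the displacements that we need.

\begin{lemma}[The seminorm controls shape]\label{lem:var}
If $p$ and $p'$ are $\alpha$-strongly log-concave, then
\[
\alpha\Var(X^p-X^{p'})\le2\,[X^p-X^{p'}]^2 .
\]
\end{lemma}

See Appendices~\ref{app:entropy} and~\ref{app:var} for the proofs. Now let $(\theta,q)$ be admissible, let
$p$ be as in Lemma~\ref{lem:entropy}, and set
\[
G:=\nabla\log q(X)-\nabla_x\ell(\theta,X),\qquad D:=X^p-X .
\]
The value $F(\theta,q)$ is finite, because $\ell$ is bounded above and
$\ell(\theta,x)\ge\ell(\theta,0)+\ip{\nabla_x\ell(\theta,x)}x$. For any $\theta'$, concavity gives
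\begin{equation}\label{eq:tangent}
\ell(\theta',X^p)\le\ell(\theta,X)+\ip{\nabla_\theta\ell(\theta,X)}{\theta'-\theta}
+\ip{\nabla_x\ell(\theta,X)}D .
\end{equation}
Taking expectations and applying Lemma~\ref{lem:entropy}, we obtain our main tool:
\begin{equation}\label{eq:master}
F(\theta',p)-F(\theta,q)\ge-\ip{\E\nabla_\theta\ell(\theta,X)}{\theta'-\theta}+\E\ip GD+\tfrac12[D]^2 .
\end{equation}
Because $\E\nabla\log q(X)=0$, a balanced pair has $\E G=0$ and $\E\norm G^2=I(\theta,q)$.

\subsection{The Talagrand Inequality}\label{sec:T2}

The posterior can move a long way at almost no cost in likelihood, as in \eqref{eq:toy}. The next theorem
shows that it cannot change \emph{shape} so cheaply.

\begin{theorem}[Talagrand inequality modulo translations]\label{thm:T2}
Under Assumptions~\ref{ass:concave}--\ref{ass:alpha}, for all $\theta$ and $\theta'$,
\begin{equation}\label{eq:prekopa}
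\log Z_{\theta'}\le\log Z_\theta+\ip{\nabla\log Z_\theta}{\theta'-\theta}
-\frac\alpha4\,\sh(\pi_\theta,\pi_{\theta'})^2 .
\end{equation}
In particular, $\alpha\,\sh(\pi_\theta,\pi_{\theta_*})^2\le4\Delta(\theta)$. Moreover, for all $\theta$ and
all $q$ with a finite second moment,
\[
\alpha\,\sh(q,\pi_{\theta_*})^2\le6\,[F(\theta,q)-F_*].
\]
\end{theorem}

\begin{proof}
Apply \eqref{eq:master} with $q=\pi_\theta$ and $p=\pi_{\theta'}$. Then $G=0$, and Lemma~\ref{lem:var} gives
$[D]^2\ge\alpha\Var(D)/2\ge\alpha\,\sh(\pi_\theta,\pi_{\theta'})^2/2$. This proves \eqref{eq:prekopa}.
Expanding around $\theta_*$, where the gradient vanishes, gives the second claim. By the triangle inequality
and \eqref{eq:classical},
\[
\sqrt\alpha\,\sh(q,\pi_{\theta_*})\le\sqrt{2\KL(q\|\pi_\theta)}+\sqrt{4\Delta(\theta)}
\le\sqrt{6\,[\KL(q\|\pi_\theta)+\Delta(\theta)]},
\]
and the last bracket equals $F(\theta,q)-F_*$.
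\end{proof}

\textit{Connection with Pr\'ekopa's theorem.}
Without its last term, \eqref{eq:prekopa} says that marginals of log-concave functions are log-concave. So
it is a dimension-free quantitative form of that theorem. An infinitesimal version follows from the
second-derivative formula of \citet{Ball2003} and a Poincar\'e inequality applied to gradients, as in
\citet{Cordero2004}. That version does not integrate to \eqref{eq:prekopa}, because the Taylor remainder
carries the weight $1-t$, whose reciprocal is not integrable on $[0,1]$. \citet{Cordero2017} obtains
remainders modulo translations from the Brenier map, with costs that are quadratic only at short range.

\subsection{The log-Sobolev Inequality}\label{sec:LSI}

\begin{theorem}[xLSI modulo translations]\label{thm:LSI}
Under Assumptions~\ref{ass:concave}--\ref{ass:alpha}, every balanced pair satisfies
\[
F(\theta,q)-F_*\le\frac4\alpha\,I(\theta,q).
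\]
If $q$ is $\alpha$-strongly log-concave, the constant $4$ can be replaced by $1$.
\end{theorem}

\begin{proof}
Set $\rho:=\sqrt{I(\theta,q)/\alpha}$ and $D:=X^{\pi_{\theta_*}}-X$. By \eqref{eq:master},
\begin{equation}\label{eq:start}
F(\theta,q)-F_*\le-\E\ip GD-\tfrac12[D]^2 .
\end{equation}
If $q$ is $\alpha$-strongly log-concave, then $\E G=0$ and Lemma~\ref{lem:var} bound the right side by
$\sqrt2\rho[D]-[D]^2/2\le\rho^2$.

In general, split $D=D_1+D_2$ with $D_1:=X^{\pi_\theta}-X$ and $D_2:=X^{\pi_{\theta_*}}-X^{\pi_\theta}$, and
let $a:=(\alpha\,\E\norm{D_1}^2)^{1/2}$. When $\theta'=\theta$, Assumption~\ref{ass:alpha} lets us subtract
$\alpha/2$ times the squared displacement from the right side of \eqref{eq:tangent}. With $p=\pi_\theta$,
inequality \eqref{eq:master} then improves to
\[
0\ge-\KL(q\|\pi_\theta)\ge-\rho a+\tfrac12a^2+\tfrac12[D_1]^2 .
\]
That is, $(a-\rho)^2+[D_1]^2\le\rho^2$. The Cauchy--Schwarz inequality yields
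$a+\sqrt2[D_1]\le(1+\sqrt3)\rho$. Next, $\E G=0$ and Lemma~\ref{lem:var} give
\[
-\E\ip G{D_2}\le\sqrt2\rho\,[D_2]\le\sqrt2\rho\,([D]+[D_1]).
\]
Substituting into \eqref{eq:start},
\[
F(\theta,q)-F_*\le\rho\big(a+\sqrt2[D_1]\big)+\big(\sqrt2\rho[D]-\tfrac12[D]^2\big)
\le(2+\sqrt3)\rho^2\le4\rho^2 .\qedhere
\]
\end{proof}

\textit{Connection with the Bakry--\'Emery theorem.}
The extension of the theorem of \citet{Bakry1985} in \citet{Caprio2025} uses the least curvature of $\ell$
over all directions in $(\theta,x)$. Theorem~\ref{thm:LSI} asks only for the correct sign in the directions
that involve $\theta$. The dependence on $\alpha$ in \eqref{eq:new} is optimal. Indeed, for
$\ell=-(\theta^2+\alpha x^2)/2$, the pairs $(0,\mathcal N(0,\sigma^2))$ with $\sigma\to\infty$ show that $6$
cannot be lowered below $2$, nor $4$ below $1/2$.

\subsection{Models with Merely log-Concave Posteriors}\label{sec:flat}

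Inequality \eqref{eq:master} does not use Assumption~\ref{ass:alpha}. Minimizing its right side over $D$
gives a log-Sobolev inequality that contains no constant of the model.

\begin{theorem}[xLSI without curvature]\label{thm:flat}
Let Assumption~\ref{ass:concave} hold, let $(\theta,q)$ be balanced, and let $\xi$ be a standard Gaussian
vector independent of $X\sim q$. Then
\begin{equation}\label{eq:flat}
F(\theta,q)-F_*\le\frac12\int_0^\infty\E\,\big\lVert\E[G\mid X+\sqrt s\,\xi]\big\rVert^2\dd s .
\end{equation}
Suppose also that $\int\nabla_x\ell(\theta,x)\,x^\top q(\mathrm dx)=-\Id$, and that $q$ satisfies the
Poincar\'e inequality $\Var_q(\psi)\le C_q\int\norm{\nabla\psi}^2\dd q$ for all smooth $\psi$. Then
\begin{equation}\label{eq:sandwich}
-F(\theta,q)\le\log Z_*\le-F(\theta,q)+\frac\pi4\,C_q\,I(\theta,q).
\end{equation}
\end{theorem}

See Appendix~\ref{app:flat} for the proof. Inequality \eqref{eq:flat} is an entropic relative of the
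$H^{-1}$ variance inequality of \citet{Barthe2020}, which also requires a gradient of mean zero.

\medskip
\textit{Connection with variational inference.}
\citet{Caprio2025} note that \eqref{eq:old} bounds $\log Z_*$ by $-F+I/(2\lambda)$, and ask whether this is
informative for practical models. The difficulty, observed in a similar setting by \citet{Dehaene2019}, is
that the least curvature is usually far below the typical curvature. In \eqref{eq:sandwich} the constant
belongs to $q$, which the user knows. The theorem's two moment conditions are the first-order conditions for
minimizing $F$ over $\theta$ and the affine images of $q$. For example, take $q=\mathcal N(m,\Sigma)$ and a
twice continuously differentiable $\ell$. The second condition reads $\Sigma^{-1}=-\int\nabla_x^2\ell\dd q$,
and $C_q=\norm\Sigma$. So the least joint curvature is replaced by the \emph{average} curvature in $x$.

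\section{Error Bounds for the Recentred Algorithms}\label{sec:alg}

For the algorithms we also need smoothness, again in the latent variables.

\begin{assumption}[Smooth posteriors]\label{ass:beta}
There is a $\beta<\infty$ such that $x\mapsto\nabla_x\ell(\theta,x)$ is $\beta$-Lipschitz for every
$\theta$.
\end{assumption}

Recall that $\kappa=\beta/\alpha$. Assumptions~\ref{ass:concave} and~\ref{ass:beta} imply that, for all
$z,z'$ in $\R^{d_\theta}\times\R^{d_x}$,
\begin{equation}\label{eq:coco}
\frac1{2\beta}\norm{\nabla_x\ell(z)-\nabla_x\ell(z')}^2\le\ell(z')+\ip{\nabla\ell(z')}{z-z'}-\ell(z).
\end{equation}
To see this, note that $\ell-\ip{\nabla\ell(z')}\cdot$ is maximized at $z'$. A gradient step from $z$ in the
variable $x$, with step size $1/\beta$, raises this function by at least the left side.

\subsection{Recentred EM}

\begin{theorem}[EM error bound]\label{thm:EM}
Under Assumptions~\ref{ass:concave}--\ref{ass:beta}, for any $\theta_0$, the iteration \eqref{eq:EM}
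satisfies
\[
\Delta(\theta_{k+1})\le\frac{2\kappa}{2\kappa+1}\,\Delta(\theta_k)\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
Let $X\sim\pi_{\theta_k}$, and let $q$ be the law of $X+b_{k+1}$. Then $q$ is $\alpha$-strongly log-concave
and $H(q)=H(\pi_{\theta_k})$. The first-order condition in \eqref{eq:EM} says that $(\theta_{k+1},q)$ is
balanced. Take expectations in \eqref{eq:coco} with $z=(\theta_k,X)$ and $z'=(\theta_{k+1},X+b_{k+1})$. The
inner product vanishes, because $z-z'$ is deterministic and $\E\nabla\ell(z')=0$. Since
$\nabla\log q(X+b_{k+1})=\nabla_x\ell(z)$, we obtain
\[
\frac{I(\theta_{k+1},q)}{2\beta}\le F(\theta_k,\pi_{\theta_k})-F(\theta_{k+1},q)=\Delta(\theta_k)-g,
\qquad g:=F(\theta_{k+1},q)-F_* .
\]
Theorem~\ref{thm:LSI} gives $I(\theta_{k+1},q)\ge\alpha g$, so $(1+1/(2\kappa))g\le\Delta(\theta_k)$.
Finally, $\Delta(\theta_{k+1})\le g$ by \eqref{eq:F}.
\end{proof}

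The ratio of $Z_\theta$ to $\max_xe^{\ell(\theta,x)}$ lies between $(2\pi/\beta)^{d_x/2}$ and
$(2\pi/\alpha)^{d_x/2}$. Taking $\theta_0$ from a maximizer of $\ell$ therefore gives
$\Delta(\theta_0)\le\frac12d_x\log\kappa$. The number of iterations needed for a given gap then depends on
the model only through $\kappa$ and $\log d_x$. Example \eqref{eq:toy}, in which $\kappa=1$, shows that
ordinary EM has no contraction factor below one that depends only on $\kappa$.

\subsection{Recentred Particle Gradient Descent}

With finitely many particles, the parameter can overfit the cloud. We use one more constant to control
this.

\begin{assumption}\label{ass:L}
There is an $L<\infty$ such that $\theta\mapsto\nabla_\theta\ell(\theta,x)$ is $L$-Lipschitz for every $x$.
\end{assumption}

Define the information ratio
\begin{equation}\label{eq:R}
R:=\frac L{2\pi}\Big(\int\frac{Z_\theta}{Z_*}\dd\theta\Big)^{2/d_\theta}.
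\end{equation}
Since $\Delta(\theta)\le F(\theta,\pi_{\theta_*})-F_*\le L\norm{\theta-\theta_*}^2/2$, we have $R\ge1$. In
\eqref{eq:toy}, $1-1/R$ is exactly the fraction of missing information. If $\ell$ is $\lambda$-strongly
concave, then $R\le L/\lambda$.

\begin{theorem}[PGD error bound]\label{thm:PGD}
Let Assumptions~\ref{ass:concave}--\ref{ass:L} hold, and let $h\le1/(2\beta)$, $K\ge1/(\alpha h)$ and
$N\ge2$. Then the output of Algorithm~\ref{alg} satisfies
\[
\E[\Delta(\bar\Theta)]\le\mathcal E:=d_xe^{-\alpha hK/5}+8\beta hd_x
+\frac{4\,[d_x\log(e\kappa)+d_\theta\log(NR)]}{N-1}+224\,\kappa\delta .
\]
Moreover, $Q^N$ can be coupled with the empirical distribution $Q_*^N$ of $N$ independent draws from
$\pi_{\theta_*}$ so that $\alpha\,\E[\sh(Q^N,Q^N_*)^2]\le\mathcal E$.
\end{theorem}

We give the proof in Section~\ref{sec:proof}. Write $d:=d_x+d_\theta$, and let $\tilde{\mathcal O}$ hide
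logarithmic factors. For an expected gap of $\epsilon\le d_x$, it suffices to take
\[
h\asymp\frac\epsilon{\beta d_x},\qquad K\asymp\frac{\kappa d_x}\epsilon\log\frac{ed_x}\epsilon,\qquad
N=\tilde{\mathcal O}\Big(\frac d\epsilon\Big),\qquad\delta\asymp\frac\epsilon\kappa .
\]

\textit{Comparison with PGD.}
Suppose, as in \citet{Caprio2025}, that $\ell$ is $\lambda$-strongly concave and $\nabla\ell$ is
$\chi\lambda$-Lipschitz. The joint condition number $\chi$ bounds both $\kappa$ and $R$, and it can be
arbitrarily larger than $\kappa$. To ensure $\lambda\E\norm{\Theta-\theta_*}^2\le\epsilon$, their bound asks
for order $\chi^2d_x/\epsilon$ particles and as many steps, up to a logarithm. This is
$\tilde{\mathcal O}(\chi^4d_x^2\epsilon^{-2})$ evaluations of $\nabla\ell$. Since
$\Delta(\theta)\ge\lambda\norm{\theta-\theta_*}^2/2$, the choices above give the same accuracy.

The saving survives the cost of solving \eqref{eq:Mstep}, which is a finite-sum problem. If we initialize it
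by placing the parameter and the particles' mean at $\ell$'s maximizer, the initial error is at most
$\beta/2$ times the particles' empirical variance. The method of \citet{AllenZhu2018} then attains the
tolerance with $\tilde{\mathcal O}(N+\sqrt{N\chi})$ gradient evaluations. The total is
\[
\tilde{\mathcal O}\big(\kappa d^2\epsilon^{-2}+\kappa\sqrt\chi\,d^{3/2}\epsilon^{-3/2}\big),
\]
and the leading term depends on $\chi$ only logarithmically.

\medskip
\textit{Models with one latent variable per datapoint.}
If $\ell(\theta,x)=\sum_{m=1}^M\ell_m(\theta,x_m)$, then $\alpha$ and $\beta$ are the constants of the
individual terms, whereas $\chi$ typically grows with $M$. For a fixed gap per datapoint, $\epsilon/M$, the
above choices of $h$ and $K$ do not depend on $M$. The number of particles stays bounded too, as long as
$d_\theta\log(eR)=\mathcal O(M)$.

\subsection{Proof of Theorem~\ref{thm:PGD}}\label{sec:proof}

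After the particles' mean is subtracted, Algorithm~\ref{alg} is a Langevin algorithm for a convex potential.
That potential need not be strongly convex, and Theorem~\ref{thm:T2} takes the place of strong convexity.

Let $\mathcal V:=\{v\in(\R^{d_x})^N:\sum_nv^n=0\}$, a Euclidean space of dimension $(N-1)d_x$. Let $\Pi$ be
the orthogonal projection onto it, which subtracts the mean. For $v$ in $\mathcal V$ and distributions $\mu$
on $\mathcal V$, define
\[
U(v):=-\max_{\theta,b}\sum_{n=1}^N\ell(\theta,v^n+b),\qquad\mathcal G(\mu):=\int U\dd\mu-H(\mu),
\]
with the entropy taken on $\mathcal V$. Let $\mu_k$ be the law of $V_k:=\Pi X_k=\Pi\hat X_k$, and let $\mu_*$
be the image of $\pi_{\theta_*}^{\otimes N}$ under $\Pi$. Set
\[
w_k:=\frac{\dW(\mu_k,\mu_*)^2}{N-1},\qquad g_k:=\frac{\mathcal G(\mu_k)-\mathcal G(\mu_*)}{N-1},\qquad
\Lambda:=d_x\log(e\kappa)+d_\theta\log(NR).
\]
The next two lemmas hold under the theorem's hypotheses. See Appendices~\ref{app:step}
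and~\ref{app:particles} for their proofs.

\begin{lemma}[Progress in one step]\label{lem:step}
For all $k\ge0$,
\[
2h\,g_{k+1}\le(1+\alpha h/12)\,w_k-w_{k+1}+2h\,(\beta hd_x+26\kappa\delta).
\]
\end{lemma}

\begin{lemma}[Talagrand inequality for $N$ particles]\label{lem:particles}
For all $k\ge1$,
\[
\max\Big\{\E[\Delta(\Theta_k)],\ \frac{\alpha w_k}6\Big\}\le g_k+\frac\Lambda{2(N-1)}+2\delta .
\]
\end{lemma}

With $\epsilon_0:=\beta hd_x+\Lambda/(2N-2)+28\kappa\delta$, they combine to give
\begin{equation}\label{eq:rec}
2h\max\Big\{\E[\Delta(\Theta_{k+1})],\ \frac{\alpha w_{k+1}}6\Big\}
\le\Big(1+\frac{\alpha h}{12}\Big)w_k-w_{k+1}+2h\epsilon_0 .
\end{equation}
Keeping the second entry of the maximum,
\[
\alpha w_{k+1}-8\epsilon_0\le\frac{1+\alpha h/12}{1+\alpha h/3}\,(\alpha w_k-8\epsilon_0).
\]
Because $\alpha h\le1/2$, the ratio is at most $1-3\alpha h/14\le e^{-\alpha h/5}$. Also $V_0=0$, so
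$w_0=\tr\mathrm{Cov}(\pi_{\theta_*})\le d_x/\alpha$. Hence
\[
\alpha w_k\le d_xe^{-\alpha hK/5}+8\epsilon_0=\mathcal E\qquad\text{for all }k\ge K .
\]
An optimal coupling of $\mu_{2K}$ and $\mu_*$ gives $\E[\sh(Q^N,Q^N_*)^2]\le w_{2K}$, which proves the
theorem's second claim. For the first, keep the first entry of the maximum in \eqref{eq:rec}, sum over
$k=K,\dots,2K-1$, and use the convexity of $\Delta$:
\[
\E[\Delta(\bar\Theta)]\le\frac{w_K}{2hK}+\frac{\mathcal E}{24}+\epsilon_0
\le\Big(\frac12+\frac1{24}+\frac18\Big)\mathcal E\le\mathcal E .
\]
This completes the proof.\hfill$\square$

\section{Discussion}\label{sec:disc}

In a jointly log-concave model, any change in the posterior's shape is paid for in marginal likelihood. The
only ill-conditioning that the posteriors do not already have therefore lies in the parameter and the
posterior's location. These form a finite-dimensional vector, which ordinary convex optimization can handle.
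Once it does, EM and PGD converge at rates set by the posteriors, even for models that violate the xLSI.

Our results have limits. Joint concavity covers location and regression parameters, but typically excludes
unknown variances. It cannot simply be dropped: without it, one may pair an almost flat marginal likelihood
with posteriors of varying shape, and Theorem~\ref{thm:T2} fails. The recentring step is a larger problem than
the usual M-step, and our iteration counts do not include its cost. We have also used only the simplest
discretization, so the dependence on $d_x$ and $\epsilon$ in Theorem~\ref{thm:PGD} can probably be improved.

Three questions seem natural. Is the linear dependence on $\kappa$ in Theorem~\ref{thm:EM} optimal? Can
Assumption~\ref{ass:alpha} be weakened to a log-Sobolev inequality for the posteriors, keeping explicit
constants? Finally, Theorem~\ref{thm:flat} suggests optimizing over all affine maps of the particles. Does
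doing so give an algorithm whose rate depends only on average curvature?

\appendix

\section{Proofs for Section~\ref{sec:ineq}}

\subsection{Facts on Stochastic Localization}\label{app:facts}

We use the following standard facts \citep{Eldan2013,ElAlaoui2022,Klartag2025}. Let $q$ have a finite second
moment, and let $X$, $Y$ and $W$ be as in Section~\ref{sec:convex}. Given the observations up to time $t$,
the law of $X$ is proportional to $e^{\ip{Y_t}x-t\norm x^2/2}q(\mathrm dx)$. In particular, it depends only on
$Y_t$, and $\E_tX=m^q(t,Y_t)$. The process $W$ is a Brownian motion in the observation filtration. Also
$Y_t/t\to X$ almost surely, so $\E_tX\to X$ in $L^2$.

If $q$ is strongly log-concave, then $Y$ solves the equation that defines $Y^q$, so $Y=Y^q$ by uniqueness.
Applying this with $p$ in place of $q$ shows that $(X^p,Y^p,W)$ has the same law as the triple $(X,Y,W)$
constructed from $p$. Moreover, $m^p_t:=m^p(t,Y^p_t)$ and $A^p_t:=A^p(t,Y^p_t)$ satisfy
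\begin{equation}\label{eq:SL}
\mathrm dm_t^p=A^p_t\dd W_t,\qquad\mathrm dA^p_t=\mathrm dM^p_t-(A^p_t)^2\dd t,
\end{equation}
where $M^p$ is a stochastic integral against $W$. By \eqref{eq:Abound}, $m^p$ is an $L^2$-bounded martingale
in the observation filtration. Its limit is $X^p$, so $m^p_t=\E_tX^p$.

\subsection{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

Write $m_t:=\E_tX$, $D:=X^p-X$ and $D_t:=\E_tD=m^p_t-m_t$. Set
\[
v(t):=\E\norm{X-m_t}^2,\qquad v^p(t):=\E\norm{X^p-m^p_t}^2,\qquad\omega(t):=v^p(t)-v(t).
\]

\emph{Step 1: three identities.} Since $W_T=B_T+\int_0^T(X-m_t)\dd t$, we have
$\E\ip X{W_T}=\int_0^Tv(t)\dd t$. By equality in law, the same holds for $X^p$ and $v^p$. Therefore
\begin{equation}\label{eq:i}
\E\ip{D_T}{W_T}=\E\ip D{W_T}=\int_0^T\omega(t)\dd t .
\end{equation}
Integrating by parts against the weight $e^{\ip{Y_T}x-T\norm x^2/2}$ gives
\begin{equation}\label{eq:ii}
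S_T:=\E_T[\nabla\log q(X)]=Tm_T-Y_T=\int_0^T(m_T-m_t)\dd t-W_T .
\end{equation}
For $t\le T$, orthogonality of martingale increments gives $\E\norm{m_T-m_t}^2=v(t)-v(T)$, and likewise for
$m^p$. Expanding the squared norm of $m^p_T-m^p_t=(m_T-m_t)+(D_T-D_t)$, we find that
\begin{equation}\label{eq:iii}
2\,\E\ip{m_T-m_t}{D_T}=2\,\E\ip{m_T-m_t}{D_T-D_t}=\omega(t)-\omega(T)-\E\norm{D_T-D_t}^2 .
\end{equation}
Together, (\ref{eq:i}--\ref{eq:iii}) yield
\begin{equation}\label{eq:finiteT}
\E\ip{\nabla\log q(X)}{D_T}=\E\ip{S_T}{D_T}
=-\frac12\int_0^T\omega(t)\dd t-\frac T2\,\omega(T)-\frac12\int_0^T\E\norm{D_T-D_t}^2\dd t .
\end{equation}

\emph{Step 2: the limit $T\to\infty$.} The left side of \eqref{eq:finiteT} tends to
$\E\ip{\nabla\log q(X)}D$, because $D_T\to D$ in $L^2$. The last integral increases to $[D]^2$.

Next, $-B_T=S_T+T(X-m_T)$ is an orthogonal decomposition, so $Td_x=\E\norm{S_T}^2+T^2v(T)$. By Jensen's
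inequality, $\E\norm{S_T}^2$ is at most the Fisher information $J(q)$. Hence $Tv(T)\to d_x$. The same
argument applies to $p$, and so $T\omega(T)\to0$.

Finally, let $q_s:=q*\mathcal N(0,s\Id)$. The relation between mutual information and mean-square error
\citep{Guo2005} states that
\[
\frac12\int_0^Tv(t)\dd t=H(q_{1/T})-\frac{d_x}2\log\frac{2\pi e}T .
\]
By de Bruijn's identity, and because convolution decreases Fisher information,
$0\le H(q_s)-H(q)\le sJ(q)/2$. Both statements also hold for $p$. Thus
$\frac12\int_0^T\omega(t)\dd t\to H(p)-H(q)$, and the lemma follows from \eqref{eq:finiteT}.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:var}}\label{app:var}

Let $D:=X^p-X^{p'}$, $\Gamma_t:=A^p_t-A^{p'}_t$ and $\gamma(t):=\E\norm{\Gamma_t}_F^2$. By \eqref{eq:SL},
$D-\E_tD=\int_t^\infty\Gamma_s\dd W_s$. It\^o's isometry and Fubini's theorem give
\[
\Var(D)=\int_0^\infty\gamma(t)\dd t<\infty,\qquad[D]^2=\int_0^\infty t\,\gamma(t)\dd t .
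\]
We show that $\gamma$ cannot decay quickly. Since
$(A^p_t)^2-(A^{p'}_t)^2=A^p_t\Gamma_t+\Gamma_tA^{p'}_t$, the bound \eqref{eq:Abound} implies that
\[
\tr\big(\Gamma_t\{(A^p_t)^2-(A^{p'}_t)^2\}\big)=\tr\big(\Gamma_t^2(A^p_t+A^{p'}_t)\big)
\le\frac2{\alpha+t}\norm{\Gamma_t}_F^2 .
\]
Apply It\^o's formula to $\norm{\Gamma_t}_F^2$ using \eqref{eq:SL}. The quadratic variation term is
non-negative, so the drift is at least $-4\norm{\Gamma_t}_F^2/(\alpha+t)$. Hence
$(\alpha+t)^4\norm{\Gamma_t}_F^2$ is a local submartingale. It is bounded on bounded time intervals, so it is
a submartingale, and $\varphi(t):=(\alpha+t)^4\gamma(t)$ is non-decreasing. Because
$\int_0^\infty(t-\alpha/2)(\alpha+t)^{-4}\dd t=0$,
\[
[D]^2-\frac\alpha2\Var(D)
=\int_0^\infty\frac{(t-\alpha/2)\,(\varphi(t)-\varphi(\alpha/2))}{(\alpha+t)^4}\dd t\ge0 .
\]
This is the claim.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:flat}}\label{app:flat}

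\emph{Proof of \eqref{eq:flat}.} The projections $(\E_t)_{t\ge0}$ form a spectral resolution on the
square-integrable functions of the observations. Let $\mathcal T:=\int t\dd\E_t$ be the corresponding
non-negative self-adjoint operator. By Fubini's theorem, for any $\tau>0$,
\[
[D]^2=\E\norm{\mathcal T^{1/2}D}^2,\qquad
\E\ip G{(\mathcal T+\tau)^{-1}G}=\int_0^\infty\frac{\E\norm{\E_tG}^2}{(t+\tau)^2}\dd t .
\]
Young's inequality then gives
\[
-\E\ip GD\le\frac12[D]^2+\frac\tau2\,\E\norm D^2+\frac12\int_0^\infty\frac{\E\norm{\E_tG}^2}{t^2}\dd t .
\]
Let $\tau\to0$. Since $\E_tG=\E[G\mid Y_t/t]$, the substitution $s=1/t$ turns the last term into the right
side of \eqref{eq:flat}. By \eqref{eq:master}, this quantity bounds $F(\theta,q)-F(\theta_*,p)$ for every
regular, strongly log-concave $p$.

Take $p_\eta\propto\exp(\ell(\theta_*,x)-\eta\norm x^2/2)$ with $\eta>0$. It is strongly log-concave, and it
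is regular by the growth condition in Assumption~\ref{ass:concave}. Moreover,
\[
F(\theta_*,p_\eta)\le-\log\int e^{\ell(\theta_*,x)-\eta\norm x^2/2}\dd x\longrightarrow F_*
\quad\text{as }\eta\to0 .
\]
This proves \eqref{eq:flat}.

\emph{Proof of \eqref{eq:sandwich}.} The lower bound follows from \eqref{eq:F}. Integration by parts gives
$\E[\nabla\log q(X)X^\top]=-\Id$. The hypotheses therefore make each coordinate $G_i$ orthogonal to all
affine functions of $X$.

Fix $s>0$ and a smooth, compactly supported $\phi$, and set $\psi(x):=\E\phi(x+\sqrt s\,\xi)$. Bessel's
inequality for the Hermite polynomials of degree at most two gives
\[
\E\big[\phi(x+\sqrt s\,\xi)^2\big]\ge\psi(x)^2+s\norm{\nabla\psi(x)}^2+\frac{s^2}2\norm{\nabla^2\psi(x)}_F^2 .
\]
Let $r$ be the distance in $L^2(q)$ from $\psi$ to the affine functions. Then
\[
r^2\le\int\psi^2\dd q,\qquad r^2\le C_q\int\norm{\nabla\psi}^2\dd q,\qquad
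r^2\le C_q^2\int\norm{\nabla^2\psi}_F^2\dd q .
\]
For the last of these, apply the Poincar\'e inequality to $\psi(x)-\ip x{\int\nabla\psi\dd q}$ and then to
each $\partial_j\psi$. It follows that
\[
\E\big[G_i\,\phi(X+\sqrt s\,\xi)\big]^2=\E[G_i\psi(X)]^2\le r^2\,\E[G_i^2]
\le\frac{\E[G_i^2]\ \E[\phi(X+\sqrt s\,\xi)^2]}{1+s/C_q+s^2/(2C_q^2)} .
\]
Take the supremum over $\phi$ of unit norm, sum over $i$, and apply \eqref{eq:flat}:
\[
F(\theta,q)-F_*\le\frac{I(\theta,q)}2\int_0^\infty\frac{\mathrm ds}{1+s/C_q+s^2/(2C_q^2)}
=\frac\pi4\,C_q\,I(\theta,q).
\]
This is the upper bound.\hfill$\square$

\section{Proofs for Section~\ref{sec:alg}}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

\emph{The potential.} Let $(\theta^\circ,b^\circ)$ attain the maximum that defines $U(v)$, so that
$\sum_n\nabla\ell(\theta^\circ,v^n+b^\circ)=0$. Then
$u:=(-\nabla_x\ell(\theta^\circ,v^n+b^\circ))_{n\le N}$ lies in $\mathcal V$, and
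\begin{equation}\label{eq:U}
0\le U(v')-U(v)-\ip u{v'-v}\le\frac\beta2\norm{v'-v}^2\qquad\text{for all }v'\in\mathcal V .
\end{equation}
The left inequality follows by summing the tangent bounds for $\ell$ at the points
$(\theta^\circ,v^n+b^\circ)$. The right one follows by using $(\theta^\circ,b^\circ)$ as a candidate for $v'$.
So $U$ is convex, with $\beta$-Lipschitz gradient $\nabla U(v)=u$.

\emph{The recursion.} Projecting the particle update gives
\[
V_{k+1}=V^++\sqrt{2h}\,\Pi\xi_k,\qquad V^+:=V_k-h\,(\nabla U(V_k)+r_k),
\]
where $r_k$ is the error caused by solving \eqref{eq:Mstep} inexactly. For each particle, apply
\eqref{eq:coco} with $z$ given by the computed solution and $z'$ by an exact one. The difference $z-z'$ is
the same for all particles, so the inner products sum to zero. Therefore $\E\norm{r_k}^2\le2\beta N\delta$. By
induction, every $\mu_k$ has a finite second moment.

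\emph{The gradient step.} Let $V_*\sim\mu_*$ be optimally coupled with $V_k$. By both sides of \eqref{eq:U},
\[
U(V^+)-U(V_*)\le\ip{\nabla U(V_k)}{V^+-V_*}+\frac\beta2\norm{V^+-V_k}^2 .
\]
Substitute $h\nabla U(V_k)=V_k-V^+-hr_k$ and use $\beta h\le1/2$ to get
\[
2h\,(U(V^+)-U(V_*))\le\norm{V_k-V_*}^2-\norm{V^+-V_*}^2-\tfrac12\norm{V^+-V_k}^2-2h\ip{r_k}{V^+-V_*}.
\]
By Young's inequality,
\[
-2h\ip{r_k}{V^+-V_*}\le\tfrac12\norm{V^+-V_k}^2+\frac{\alpha h}{12}\norm{V_k-V_*}^2
+h\Big(2h+\frac{12}\alpha\Big)\norm{r_k}^2 .
\]
Since $2h\le1/\alpha$, the law $\mu^+$ of $V^+$ satisfies
\begin{equation}\label{eq:grad}
2h\int U\dd(\mu^+-\mu_*)\le\Big(1+\frac{\alpha h}{12}\Big)\dW(\mu_k,\mu_*)^2-\dW(\mu^+,\mu_*)^2
+26h\kappa N\delta .
\end{equation}

\emph{The noise.} The law $\mu_{k+1}$ is $\mu^+$ convolved with a centred Gaussian of covariance $2h\Id$ on
$\mathcal V$. By \eqref{eq:U},
\begin{equation}\label{eq:noise}
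2h\int U\dd(\mu_{k+1}-\mu^+)\le2\beta h^2(N-1)d_x .
\end{equation}
The evolution variational inequality for the heat flow \citep[Lemma~5]{Durmus2019} states that, for any
$\mu^+$ and $\mu_*$ with finite second moments and with $H(\mu_*)$ finite, this convolution satisfies
\begin{equation}\label{eq:heat}
2h\,(H(\mu_*)-H(\mu_{k+1}))\le\dW(\mu^+,\mu_*)^2-\dW(\mu_{k+1},\mu_*)^2 .
\end{equation}
Add (\ref{eq:grad}--\ref{eq:heat}), divide by $N-1$, and use $N\le2(N-1)$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:particles}}\label{app:particles}

We identify $x\in(\R^{d_x})^N$ isometrically with $(\Pi x,\sqrt N\bar x)$, where $\bar x$ is the mean of its
$N$ components.

\emph{Step 1: the reference measure.} Let $X_*\sim\pi_{\theta_*}^{\otimes N}$. By \eqref{eq:classical},
$\sqrt N\bar X_*$ has covariance at most $\alpha^{-1}\Id$. Entropy is subadditive, and it is maximized by
Gaussians for a given covariance, so
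\[
NH(\pi_{\theta_*})\le H(\mu_*)+\frac{d_x}2\log\frac{2\pi e}\alpha .
\]
Also $U(\Pi X_*)\le-\sum_n\ell(\theta_*,X^n_*)$. Therefore
\begin{equation}\label{eq:ref}
\mathcal G(\mu_*)\le-N\log Z_*+\frac{d_x}2\log\frac{2\pi e}\alpha .
\end{equation}

\emph{Step 2: perturbing the iterate.} Let $\zeta_1$ and $\zeta_2$ be standard Gaussian vectors, independent
of each other and of the algorithm. For the purposes of the proof only, set
\[
\Theta':=\Theta_k+\frac{\zeta_1}{\sqrt{NL}},\qquad X'^{\,n}:=\hat X^n_k+\frac{\zeta_2}{\sqrt{N\beta}},
\quad n=1,\dots,N .
\]
Note that $\Pi X'=V_k$. Average over $\zeta_1$ using Assumption~\ref{ass:L}, and then over $\zeta_2$ using
Assumption~\ref{ass:beta}. With the tolerance in \eqref{eq:Mstep}, this gives
\begin{equation}\label{eq:energy}
-\E\sum_{n=1}^N\ell(\Theta',X'^{\,n})\le\int U\dd\mu_k+N\delta+\frac{d_\theta+d_x}2 .
\end{equation}
Because $-\ell$ grows at least linearly, $(\Theta',X')$ has a finite first moment. Hence its entropy is less
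than $+\infty$. Adding an independent vector cannot lower entropy, so the chain rule, conditioning on $V_k$,
gives
\begin{equation}\label{eq:ent}
H(\Theta',X')\ge H(\mu_k)+\frac{d_\theta}2\log\frac{2\pi e}{NL}+\frac{d_x}2\log\frac{2\pi e}\beta .
\end{equation}
Here $H(\mu_k)$ is finite because $k\ge1$.

\emph{Step 3: comparison with independent posterior draws.} Let $P_\theta$ be the conditional law of $X'$
given $\Theta'=\theta$, and set $\mathcal K:=\E\,\KL(P_{\Theta'}\|\pi_{\Theta'}^{\otimes N})$. Consider the
distribution $\nu$ under which $\theta$ has density proportional to $Z_\theta$ and, given $\theta$, the vector
$x$ has law $\pi_\theta^{\otimes N}$. By \eqref{eq:R},
\[
-\log\nu(\theta,x)=N\log Z_*-(N-1)\Delta(\theta)-\sum_{n=1}^N\ell(\theta,x^n)
+\frac{d_\theta}2\log\frac{2\pi R}L .
\]
By the chain rule, $\mathcal K$ is at most the divergence of the law of $(\Theta',X')$ from $\nu$. That
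divergence equals $-H(\Theta',X')-\E\log\nu(\Theta',X')$. Inserting (\ref{eq:energy},\,\ref{eq:ent}) and then
\eqref{eq:ref}, we obtain
\begin{align}
\mathcal K+(N-1)\E[\Delta(\Theta')]
&\le\mathcal G(\mu_k)+N\log Z_*+N\delta+\frac{d_\theta}2\log(NR)+\frac{d_x}2\log\frac\beta{2\pi}\nonumber\\
&\le\mathcal G(\mu_k)-\mathcal G(\mu_*)+N\delta+\frac\Lambda2 .\label{eq:key}
\end{align}
Since $\Delta$ is convex and $\zeta_1$ is centred, $\E[\Delta(\Theta_k)]\le\E[\Delta(\Theta')]$. Dividing
\eqref{eq:key} by $N-1$ proves the lemma's bound on $\E[\Delta(\Theta_k)]$.

\emph{Step 4: the shape of the cloud.} If $D^1,\dots,D^N$ are independent copies of $D$, then
$\E\norm{\Pi(D^1,\dots,D^N)}^2=(N-1)\Var(D)$. Coupling particle by particle and applying
Theorem~\ref{thm:T2}, we find that
\[
\alpha\,\dW(\Pi_\#\pi_\theta^{\otimes N},\mu_*)^2\le\alpha(N-1)\,\sh(\pi_\theta,\pi_{\theta_*})^2
\le4(N-1)\Delta(\theta),
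\]
where $\Pi_\#$ denotes the image under $\Pi$. The map $\Pi$ is $1$-Lipschitz, so \eqref{eq:classical} gives
$\alpha\,\dW(\Pi_\#P_\theta,\Pi_\#\pi_\theta^{\otimes N})^2\le2\KL(P_\theta\|\pi_\theta^{\otimes N})$. Finally,
$\mu_k$ is the average of $\Pi_\#P_{\Theta'}$ over $\Theta'$, and $\dW(\cdot,\mu_*)^2$ is convex under
mixtures. The triangle and Cauchy--Schwarz inequalities yield
\[
\alpha\,\dW(\mu_k,\mu_*)^2\le6\,\big(\mathcal K+(N-1)\E[\Delta(\Theta')]\big).
\]
Together with \eqref{eq:key}, this proves the lemma's bound on $w_k$.\hfill$\square$

\end{document}
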